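\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathbf X_n}
\newcommand{\one}{\mathbf 1_n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tht}{\widetilde\theta_n}
\newcommand{\thh}{\widehat\theta_n}
\newcommand{\mut}{\widetilde\mu_n}

\title{Sharp Limits of Plug-in Maximum Likelihood\\ for Gaussian Processes with Unknown Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
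Takabatake, Yu and Zhang (2025) prove that the exact maximum likelihood estimator (MLE), which estimates the mean jointly with the other parameters, is efficient for a broad class of stationary Gaussian processes. They find that the plug-in MLE, which estimates the mean first, does as well for the other parameters. We determine how far this equivalence extends. In smooth power-law models with an unknown memory parameter $d<1/2$, the plug-in MLE is efficient if and only if the error in the mean is $o_\P(n^{d-1/4}/\sqrt{\log n})$. With the sample mean it is efficient for $d>-3/4$, has a chi-squared limit at a slower rate for $-1<d\le-3/4$, and is inconsistent for $d<-1$. We then prove a sharp lower bound for all unbiased linear estimators of the mean. For fractional noise with $d\in[-M,0]$, their smallest worst-case variance ratio to the best linear unbiased estimator is $\exp\{(\kappa+o(1))M\}$ as $M\to\infty$ and $n/M\to\infty$, with an explicit constant $\kappa\approx0.2987$. The bound gives a threshold for the spectral densities $\sigma^2\exp\{-\xi\log^\gamma(e\pi/|\omega|)\}$, $\xi\in[0,\bar\xi]$. For $1<\gamma<2$, some unbiased linear estimator makes the plug-in MLE efficient. For $\gamma>2$, none gives it a polynomial rate at every parameter value, although the exact MLE is root-$n$ consistent. For $\gamma=2$ we find the best exponent.
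\end{abstract}

\section{Introduction}

Stationary Gaussian processes whose spectral density behaves like $|\omega|^{-2d}$ at the origin are standard models in economics, finance and the physical sciences. Positive values of $d$ describe long memory and negative values describe anti-persistence. The noninvertible range $d\le-1/2$ arises when a series is differenced more often than necessary, whether by accident, to remove a trend, or to ensure stationarity before a likelihood is computed (Hurvich and Ray, 1995; Griffin et al., 2020).

The mean $\mu$ is rarely known. The usual response is to estimate it first, typically by the sample mean, and to substitute the result into the likelihood. Dahlhaus (1989) for long memory, and Lieberman et al.\ (2012) for all $d<1/2$, proved that this plug-in MLE has the known-mean limit law when the first stage converges at essentially the optimal rate $n^{d-1/2}$. Lieberman et al.\ also gave a fixed weighted average that attains this rate over a compact range of $d$. Cheung and Diebold (1994) and Lieberman (2005) studied the finite-sample bias caused by the first stage.

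Takabatake, Yu and Zhang (2025), henceforth TYZ, analyze the exact MLE, which maximizes over all parameters at once. They establish local asymptotic normality and efficiency in a class that includes noninvertible processes. Their Section 2.4 concludes that the plug-in MLE is also efficient, and says, without restricting $d$, that the sample mean is accurate enough for this. Their simulations support the conclusion. They also observe that the weighted average of Lieberman et al.\ misses the efficiency bound for $\mu$. These findings raise two questions. How inaccurate may the first stage be? And can a well-chosen weighted average always replace joint estimation?

Several earlier results bear on these questions. The sample mean loses the optimal rate when $d\le-1/2$ (Vitale, 1973; Adenstedt, 1974; Samarov and Taqqu, 1988), so the existing sufficient condition does not apply to it there. Efficiencies of particular weighted averages are surveyed by Ginovyan (2026), but we know of no lower bound that covers all weights over a range of $d$. On the nonstationary side, the thresholds $3/4$ and $1$ are known for Whittle-type estimators (Velasco and Robinson, 2000; Phillips and Shimotsu, 2004), and Shimotsu (2010) met them when demeaning the exact local Whittle estimator. Our thresholds for the sample mean are their mirror images.

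This paper makes three contributions. First, for power-law models and an arbitrary first stage, we give necessary and sufficient conditions for consistency and for efficiency. The known rate requirement can be relaxed by any factor $o(n^{1/4}/\sqrt{\log n})$, and no further. In particular, the statement of TYZ on the efficiency of demeaning holds for $d>-3/4$ and fails otherwise. Their theorems on the exact MLE are unaffected. Second, we show that every choice of nonrandom weights loses a factor exponential in the range of $d$, and we find the exact exponent. Third, we use this bound to construct models in which the exact MLE is root-$n$ consistent and no linear first stage achieves that rate throughout the parameter set. Within our family, the transition occurs at spectral zeros of the form $\exp(-\xi\log^2|\omega|)$.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. Appendix A proves the theorems, using lemmas proved in Appendix B.

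\section{Plug-in MLE and Asymptotic Properties}

\subsection{Notation and the Two Estimators}

Let $\Theta=\Theta_\xi\times[\sigma_-,\sigma_+]$, where $\Theta_\xi\subset\R^{p-1}$ is compact and convex and $\sigma_->0$. Write $\theta=(\xi,\sigma)$, $s_\theta=\sigma^2s_\xi$ and $\partial=\partial/\partial\theta$. Let $m$ be the measure $\mathrm d\omega/2\pi$ on $[-\pi,\pi]$, and put
\[
\Sigma_n(f)=\Bigl(\int e^{i(j-k)\omega}f\dd m\Bigr)_{j,k=1}^n,\qquad \Sigma_\theta=\Sigma_n(s_\theta),\qquad L(\omega)=\log\frac{e\pi}{|\omega|}.
\]
Thus standard white noise has spectral density one. We observe $\X\sim\mathcal N(\mu_0\one,\Sigma_{\theta_0})$, where $\theta_0$ is an interior point of $\Theta$ and $\mu_0\in\R$. The log-likelihood is $\ell_n(\theta,\mu)$. The information about $\mu$ and the best linear unbiased estimator (BLUE) are
\[
q_n(\theta)=\one^\top\Sigma_\theta^{-1}\one,\qquad \mu_n(\theta)=q_n(\theta)^{-1}\one^\top\Sigma_\theta^{-1}\X .
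\]

The \emph{exact MLE} $(\thh,\widehat\mu_n)$ maximizes $\ell_n$ over $\Theta\times\R$. Given any statistic $\mut$, called the \emph{first stage}, the \emph{plug-in MLE} $\tht$ maximizes $\ell_n(\theta,\mut)$ over $\Theta$. We call $\tht$ \emph{efficient} at $\theta_0$ if $\sqrt n(\tht-\thh)\to0$ in probability. A first stage is \emph{linear} if $\mut=w^\top\X$, where $w=w_n$ is nonrandom and belongs to $\mathcal W_n=\{w\in\R^n:w^\top\one=1\}$.

The letters $c,C$ denote positive constants, and $\Lambda_n$ denotes a quantity $C(\log n)^C$. All three may change from line to line.

\begin{assumption}\label{as1}
\begin{enumerate}
\item[(1)] The function $s_\xi(\omega)$ is even and measurable in $\omega$. For $\omega\ne0$ it is positive and three times continuously differentiable in $\xi$.
\item[(2)] There are $\bar\alpha<1$ and $\gamma\ge1$ such that $s_\xi(\omega)\le C|\omega|^{-\bar\alpha}$, and $\log s_\xi$ and its $\xi$-derivatives of order at most three are bounded in absolute value by $CL^\gamma$, uniformly in $\xi$.
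\item[(3)] Distinct points of $\Theta_\xi\times(0,\infty)$ give spectral densities that differ on a set of positive measure. With $g=\partial\log s_{\theta_0}$, the matrix $\F=\frac12\int gg^\top\dd m$ is invertible.
\end{enumerate}
\end{assumption}

The first stage acts through the two quantities
\[
D_n=q_n(\theta_0)(\mut-\mu_0)^2,\qquad \beta_n=-\partial\log q_n(\theta_0).
\]

\begin{proposition}\label{prop}
Under Assumption \ref{as1}, the following hold for every first stage.
\begin{enumerate}
\item[(1)] $\sqrt n(\thh-\theta_0)\to\mathcal N(0,\F^{-1})$ and $q_n(\theta_0)^{1/2}(\widehat\mu_n-\mu_0)\to\mathcal N(0,1)$ in law.
\item[(2)] $n|\tht-\theta_0|^2\le CD_n+O_\P(\Lambda_n)$.
\item[(3)] We have $2/\sigma_0\le|\beta_n|\le\Lambda_n$. For each $\varepsilon\in(0,1/2)$, on the event $\{|\tht-\theta_0|\le n^{-\varepsilon}\}$,
\begin{equation}\label{expansion}
\tht-\thh=\frac{D_n}{2n}\bigl\{\F^{-1}\beta_n+o_\P(|\beta_n|)\bigr\}+O_\P(\Lambda_n/n).
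\end{equation}
\end{enumerate}
\end{proposition}

For power laws, part (1) is due to TYZ. We prove it in Section A.1 because Section 2.4 needs it outside their class.

\subsection{Consistency and Efficiency under a Power Law}

\begin{assumption}\label{as2}
Assumption \ref{as1} holds with $\gamma=1$, and $s_\theta(\omega)=|\omega|^{-2d(\theta)}h_\theta(\omega)$. Here $d:\Theta\to(-\infty,1/2)$ is continuously differentiable, $h$ is positive and continuous on $\Theta\times[-\pi,\pi]$, and $\partial\log h_{\theta_0}$ is bounded. Moreover, $\partial d(\theta_0)\ne0$.
\end{assumption}

The last condition says that the memory parameter is unknown. Write $d_0=d(\theta_0)$. The exponent $\alpha_X$ of TYZ is $2d$.

\begin{theorem}\label{thm:iff}
Under Assumption \ref{as2}, the following hold for every first stage.
\begin{enumerate}
\item[(1)] $\tht$ is consistent if and only if $\mut-\mu_0=O_\P(n^{d_0+\varepsilon})$ for every $\varepsilon>0$.
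\item[(2)] $\tht$ is efficient if and only if $\mut-\mu_0=o_\P(n^{d_0-1/4}/\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

For the sample mean $\bar X_n$ there are four regimes.

\begin{theorem}\label{thm:mean}
Let Assumption \ref{as2} hold and let $\mut=\bar X_n$.
\begin{enumerate}
\item[(1)] If $d_0>-3/4$, then $\tht$ is efficient.
\item[(2)] If $-1<d_0\le-3/4$, then, in law,
\[
\frac{n^{2+2d_0}}{\log n}(\tht-\theta_0)\to C_0\,\chi_1^2\,\F^{-1}\partial d(\theta_0),\qquad
C_0=\frac{B(1-d_0,1-d_0)}{2h_{\theta_0}(0)\Gamma(1-2d_0)}\int\frac{s_{\theta_0}(\omega)}{\sin^2(\omega/2)}\dd m .
\]
\item[(3)] If $d_0=-1$ and $\delta_n=\log\log n/\log n$, then $\tht-\theta_0=O_\P(\delta_n)$ and $d(\tht)+1\ge(1-o_\P(1))\delta_n$.
\item[(4)] If $d_0<-1$, then $\tht$ is inconsistent. If moreover $\max_\Theta d\ge-1$, then $d(\tht)\ge-1-o_\P(1)$.
\end{enumerate}
\end{theorem}

See Sections A.2 and A.3 for the proofs.

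\subsection{A Sharp Lower Bound for Linear Estimators of the Mean}

One may try to improve on the sample mean by choosing other weights. For $w\in\mathcal W_n$ put $W(\omega)=\sum_jw_je^{ij\omega}$. The variance of $w^\top\X$ relative to the BLUE under a spectral density $s$ is
\[
R_n(w,s)=\frac{w^\top\Sigma_n(s)w}{\min_{v\in\mathcal W_n}v^\top\Sigma_n(s)v},\qquad\text{where}\quad w^\top\Sigma_n(s)w=\int|W|^2s\dd m .
\]
Define $\phi\in(0,\pi/2)$ and $\kappa$ by
\begin{equation}\label{kappa}
\log\cot\frac\phi2+\frac{\phi}{\sin\phi}=\pi,\qquad \kappa=\frac4\pi\int_0^\phi\log\frac{\sin\phi}{\sin t}\dd t .
\end{equation}
The left side of the first equation decreases from $\infty$ to $\pi/2$, so $\phi$ is unique. Numerically, $\phi\approx0.2360$, $\kappa\approx0.2987$ and $e^\kappa\approx1.348$.

\begin{theorem}\label{thm:linear}
As $M\to\infty$ and $n/M\to\infty$,
\[
\inf_{w\in\mathcal W_n}\ \sup_{-M\le d\le0}R_n\bigl(w,|1-e^{i\omega}|^{-2d}\bigr)=\exp\{(\kappa+o(1))M\}.
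\]
The exponent is attained by nonnegative weights.
\end{theorem}

The proof is in Section A.4. By contrast, for every fixed $M$ the exact MLE of $\mu$ has the limit law of the BLUE at each $d\in(-M,0)$.

\begin{remark}
The rule of Lieberman et al.\ (2012) uses the BLUE for $d=-M$. For integer $M$, its weights have the limiting density proportional to $(1-y^2)^M$ on $[-1,1]$. By Plancherel's identity and the Weber--Schafheitlin integral (Watson, 1944, \S13.41), its variance ratio at $d=-k$, for an integer $0\le k\le M$, tends as $n\to\infty$ to
\[
\binom{2M-2k}{M-k}\frac{\Gamma(M+3/2)^2}{\Gamma(k+3/2)\Gamma(2M-k+3/2)}.
\]
For $k\sim2M/5$ this is $(25/16)^{M+o(M)}$. That rule is therefore exponentially worse than the best linear one. Our weights are obtained by convolving beta densities of unequal widths.
\end{remark}

\subsection{Separation between Exact MLE and Every Linear First Stage}

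For a fixed range of power laws, the loss in Theorem \ref{thm:linear} is a constant and does not affect the estimation of $\theta$. It does once the spectral zero is slightly flatter than a power. For $\gamma>1$ and $\bar\xi>0$, consider
\begin{equation}\label{flat}
s_\theta(\omega)=\sigma^2\exp\{-\xi L(\omega)^\gamma\},\qquad \xi\in[0,\bar\xi].
\end{equation}
These densities are bounded, continuous and log-integrable, and they satisfy Assumption \ref{as1}. By Proposition \ref{prop}, the exact MLE of $\theta$ is root-$n$ consistent and asymptotically normal for all $\gamma$ and $\bar\xi$.

\begin{theorem}\label{thm:flat}
In model \eqref{flat}, put $\rho=0$ if $1<\gamma<2$, $\rho=\kappa\bar\xi$ if $\gamma=2$, and $\rho=\infty$ if $\gamma>2$.
\begin{enumerate}
\item[(1)] If $\rho<1/2$, some linear first stage makes $\tht$ efficient at every interior $\theta_0$.
\item[(2)] If $1/2\le\rho<1$, some linear first stage gives $\tht-\theta_0=O_\P(n^{-r})$ for every $r<1-\rho$ and every interior $\theta_0$.
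\item[(3)] If $\rho>1/2$ and $r>\max(1-\rho,0)$, then for every linear first stage there is an interior $\theta_0$ at which
\[
\liminf_{n\to\infty}\P\bigl(|\tht-\theta_0|\le n^{-r}\bigr)=0 .
\]
If $\gamma>2$, the same $\theta_0$ serves for all $r>0$.
\end{enumerate}
\end{theorem}

The proof is in Section A.5. At $\gamma=2$, the best rate exponent that a linear first stage can deliver throughout the model is therefore $\min\{1/2,(1-\kappa\bar\xi)_+\}$. It starts to fall at $\bar\xi\approx1.674$ and reaches zero at $\bar\xi\approx3.348$.

\section{Examples}

\subsection{Non-Centered Fractional Noise}

The ARFIMA$(0,d,0)$ density $\sigma^2|1-e^{i\omega}|^{-2d}$, with $d$ in a compact subinterval of $(-\infty,1/2)$, belongs to the class of TYZ and satisfies Assumption \ref{as2}. Here $\F=\operatorname{diag}(\pi^2/6,2/\sigma_0^2)$. For demeaned data and $-1<d_0\le-3/4$, Theorem \ref{thm:mean} gives
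\[
\frac{n^{2+2d_0}}{\log n}(\widetilde d_n-d_0)\to\frac{6d_0}{\pi^2(1+2d_0)\Gamma(2-2d_0)}\,\chi^2_1 .
\]
The constant is positive, so $d_0$ is overestimated with probability tending to one. The simulations of TYZ use $|d_0|\le0.4$, which lies inside the efficient regime.

Theorem \ref{thm:iff} also shows how little is needed under long memory. Substituting a fixed wrong value for $\mu$ gives a consistent estimator exactly when $d_0\ge0$, and an efficient one exactly when $d_0>1/4$.

\subsection{Second Differences of Fractional Brownian Motion}

Take a fractional Brownian motion with Hurst index $H$ and an unknown quadratic trend. Its second differences are stationary, with unknown mean and spectral density
\[
\sigma^2\,\Gamma(2H+1)\sin(\pi H)\,|1-e^{i\omega}|^4\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2H}.
\]
Let $H$ range over a compact subinterval of $(0,1)$ containing $1/2$. Assumption \ref{as2} holds with $d=H-3/2$. The MLE from demeaned data is thus efficient exactly when $H_0>3/4$. For every $H_0<1/2$ it satisfies $\widetilde H_n\ge1/2-o_\P(1)$, so it misses the roughness of the path. The exact MLE is root-$n$ consistent at every interior point.

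\section{Conclusion}

In smooth power-law models with unknown memory, demeaning is as good as joint estimation, to first order, exactly when $d>-3/4$. Other fixed weights restore the equivalence on a compact range of $d$, but their worst-case loss for the mean grows exponentially with that range. In model \eqref{flat} with $\gamma>2$, this loss reaches the other parameters and rules out every linear first stage. The exact MLE of TYZ then has an advantage in rate, which simulations of invertible models cannot reveal.

The lower bounds in Theorems \ref{thm:linear} and \ref{thm:flat} concern nonrandom weights. They do not apply to weights adapted to the data, such as those of the exact MLE. We have not decided whether efficiency is possible in the boundary case $\rho=1/2$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2, 1095--1107.

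Cheung, Y.-W. and F. X. Diebold (1994). On maximum likelihood estimation of the differencing parameter of fractionally-integrated noise with unknown mean. \emph{J. Econometrics} 62, 301--316.

Chong, C. H. and F. Mies (2025). Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.

Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.} 17, 1749--1766.

Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

Griffin, M., G. Samorodnitsky and D. S. Matteson (2020). Likelihood inference for possibly non-stationary processes via adaptive overdifferencing. arXiv:2011.04168.

Hurvich, C. M. and B. K. Ray (1995). Estimation of the memory parameter for nonstationary or noninvertible fractionally integrated processes. \emph{J. Time Ser. Anal.} 16, 17--41.

Lieberman, O. (2005). On plug-in estimation of long memory models. \emph{Econometric Theory} 21, 431--454.

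Lieberman, O., R. Rosemarin and J. Rousseau (2012). Asymptotic theory for maximum likelihood estimation of the memory parameter in stationary Gaussian processes. \emph{Econometric Theory} 28, 457--470.

Phillips, P. C. B. and K. Shimotsu (2004). Local Whittle estimation in nonstationary and unit root cases. \emph{Ann. Statist.} 32, 656--692.

Saff, E. B. and V. Totik (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

Samarov, A. and M. S. Taqqu (1988). On the efficiency of the sample mean in long-memory noise. \emph{J. Time Ser. Anal.} 9, 191--200.

Serra Capizzano, S. (1998). An ergodic theorem for classes of preconditioned matrices. \emph{Linear Algebra Appl.} 282, 161--183.

Shimotsu, K. (2010). Exact local Whittle estimation of fractional integration with unknown mean and time trend. \emph{Econometric Theory} 26, 501--540.

Takabatake, T. (2026). On a sharp spectral norm bound for Toeplitz matrices under power-law conditions at the origin. arXiv:2612.33591.

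Takabatake, T., J. Yu and C. Zhang (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.

Velasco, C. and P. M. Robinson (2000). Whittle pseudo-maximum likelihood estimation for nonstationary time series. \emph{J. Amer. Statist. Assoc.} 95, 1229--1243.

Vitale, R. A. (1973). An asymptotically efficient estimate in time series analysis. \emph{Quart. Appl. Math.} 30, 421--440.

Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.

Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

Zamarashkin, N. L. and E. E. Tyrtyshnikov (1997). Distribution of eigenvalues and singular values of Toeplitz matrices under weakened conditions on the generating function. \emph{Sb. Math.} 188, 1191--1201.

\endgroup

\appendix
\section{Appendix: Proofs of the Theorems}

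Put $\bar\ell_n(\theta)=\ell_n(\theta,\mu_n(\theta))$. Completing the square in $\mu$ gives
\begin{equation}\label{penalty}
\ell_n(\theta,\mut)=\bar\ell_n(\theta)-\tfrac12\Delta_n(\theta),\qquad \Delta_n(\theta)=q_n(\theta)\{\mut-\mu_n(\theta)\}^2 .
\end{equation}
Lemma \ref{lem:toep}(1) shows that the first two derivatives of $\log q_n$ are bounded by $\Lambda_n$. It also shows that, with $K_n=C(\log n)^{\gamma^2}$,
\begin{equation}\label{compare}
e^{-K_n|\theta-\theta'|}\Sigma_{\theta'}\le\Sigma_\theta\le e^{K_n|\theta-\theta'|}\Sigma_{\theta'}\qquad(\theta,\theta'\in\Theta).
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

By Lemma \ref{lem:lik}(1), $|\thh-\theta_0|\le\Lambda_nn^{-1/2}$ with probability tending to one. Expanding $\partial\bar\ell_n(\thh)=0$ and using Lemma \ref{lem:lik}(2) gives the limit law of $\thh$. By Lemma \ref{lem:lik}(3), $q_n(\theta_0)^{1/2}\{\mu_n(\thh)-\mu_n(\theta_0)\}\to0$ in probability. Since $q_n(\theta_0)^{1/2}\{\mu_n(\theta_0)-\mu_0\}$ is standard normal, (1) follows.

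By \eqref{penalty}, $\bar\ell_n(\tht)\ge\bar\ell_n(\theta_0)-\frac12\Delta_n(\theta_0)$, and $\Delta_n(\theta_0)\le2D_n+O_\P(1)$. Lemma \ref{lem:lik}(1) now gives (2).

For (3), the $\sigma$-coordinate of $\beta_n$ is $2/\sigma_0$, which gives the lower bound on $|\beta_n|$. We have
\[
\partial\Delta_n(\theta)=\Delta_n(\theta)\,\partial\log q_n(\theta)-2q_n(\theta)\{\mut-\mu_n(\theta)\}\,\partial\mu_n(\theta).
\]
On the ball $|\theta-\theta_0|\le n^{-\varepsilon}$, both $q_n(\theta)/q_n(\theta_0)-1$ and $\partial\log q_n(\theta)+\beta_n$ are $O(\Lambda_nn^{-\varepsilon})$. By Lemma \ref{lem:lik}(3), uniformly on this ball,
\[
\partial\Delta_n(\theta)=-D_n\{\beta_n+o(1)\}+O_\P(\Lambda_n)(1+\sqrt{D_n})=-D_n\{\beta_n+o_\P(1)\}+O_\P(\Lambda_n).
\]
The second equality uses $\Lambda_n\sqrt{D_n}\le D_n/\log n+\Lambda_n^2\log n$. When both estimators lie in the ball, their first-order conditions and Lemma \ref{lem:lik}(2) give
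\[
\tfrac12\partial\Delta_n(\tht)=\partial\bar\ell_n(\tht)-\partial\bar\ell_n(\thh)=-n\{\F+o_\P(1)\}(\tht-\thh).
\]
This proves \eqref{expansion}. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

We use two results of Adenstedt (1974). Put $c_d=B(1-d,1-d)/\Gamma(1-2d)$ for $d<1/2$. For the density $|1-e^{i\omega}|^{-2d}$, the information about $\mu$ equals $c_d\Gamma(n+1-2d)/\Gamma(n)$. Multiplying the density by a positive continuous function $h$ divides the information by $h(0)+o(1)$. Since the information decreases when the density increases, we get
\begin{equation}\label{aden}
q_n(\theta)\asymp n^{1-2d(\theta)}\ \text{ uniformly on }\Theta,\qquad q_n(\theta_0)\sim c_{d_0}h_{\theta_0}(0)^{-1}n^{1-2d_0}.
\end{equation}

\medskip\noindent\textbf{Step 1}: We show that
\begin{equation}\label{beta}
\beta_n=\{2\,\partial d(\theta_0)+o(1)\}\log n .
\end{equation}
Let $W$ correspond to the BLUE at $\theta_0$, and let $\pi_n$ be the probability measure $q_n(\theta_0)|W|^2s_{\theta_0}\dd m$. Differentiating $q_n$ gives $\beta_n=\int g\dd\pi_n$. Since $g=2L\,\partial d(\theta_0)+O(1)$, we need $\int L\dd\pi_n\sim\log n$.

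For the upper bound we use Lemma 5.3 of Dahlhaus (1989). Chong and Mies (2025) found a gap in its proof, and Takabatake (2026, Lemma 1) proves it in the following form: if $\alpha<\alpha'<1$, then $\Sigma_n(|\omega|^{-\alpha'})\le Cn^{\alpha'-\alpha}\Sigma_n(|\omega|^{-\alpha})$. Thus $\int e^{\eta L}\dd\pi_n\le Cn^\eta$ for a small $\eta>0$. Jensen's inequality gives $\int L\dd\pi_n\le\log n+O(1)$.

For the lower bound, multiply $W$ by $k^{-1}\sum_{j=0}^{k-1}e^{ij\omega}$, where $k=\lceil n/\log n\rceil$. This factor has modulus at most $1$, and at most $1/2$ for $|\omega|\ge2\pi/k$. The product corresponds to weights in $\mathcal W_{n+k}$, so
\[
q_n(\theta_0)/q_{n+k}(\theta_0)\le1-\tfrac34\pi_n(|\omega|\ge2\pi/k).
\]
The left side tends to one by \eqref{aden}. Hence $\int L\dd\pi_n\ge(1-o(1))\log n$, which proves \eqref{beta}.

\medskip\noindent\textbf{Step 2}: We prove (2). By \eqref{aden}, the stated condition is $D_n=o_\P(\sqrt n/\log n)$. Either this condition, through Proposition \ref{prop}(2), or efficiency implies that $|\tht-\theta_0|\le n^{-1/8}$ with probability tending to one. Their equivalence then follows from \eqref{expansion} and \eqref{beta}.

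\medskip\noindent\textbf{Step 3}: We prove sufficiency in (1). The stated condition is $D_n=O_\P(n^{1+\varepsilon})$ for all $\varepsilon>0$. Put $\theta_t=\theta_0+t\,\partial d(\theta_0)/|\partial d(\theta_0)|^2$ for $0<t\le t_0$, with $t_0$ small. Then $d(\theta_t)\ge d_0+t/2$, so $q_n(\theta_t)\le Cn^{-t/2}q_n(\theta_0)$.

Let $\Psi(x)=x+x^{-1}-2$. In the notation of Lemma \ref{lem:toep}, the symmetrized Kullback--Leibler divergence between the laws at $(\theta_0,\mu_0)$ and $(\theta_t,\mu_0)$ is $\frac12\Tr\Psi(A_n(s_{\theta_t}/s_{\theta_0}))$. By part (3) of that lemma with $\gamma=1$, it is at most
\[
Cnt^2\int L^2e^{CtL}\dd\nu_n\le Cnt^2 .
\]
The negative part of $\ell_n(\theta_0,\mu_0)-\ell_n(\theta_t,\mu_0)$ has mean at most one, so its positive part has mean at most $Cnt^2+1$. Also, by \eqref{compare},
\[
\E\bigl[q_n(\theta_t)\{\mu_n(\theta_t)-\mu_0\}^2\bigr]\le n^{Ct}\le\sqrt n .
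\]
Now use $\ell_n(\tht,\mut)\ge\ell_n(\theta_t,\mut)\ge\ell_n(\theta_t,\mu_0)-\frac12\Delta_n(\theta_t)$, Lemma \ref{lem:lik}(1), and the fact that $2\{\bar\ell_n(\theta_0)-\ell_n(\theta_0,\mu_0)\}$ is $\chi_1^2$. With probability tending to one,
\begin{equation}\label{basic}
n|\tht-\theta_0|^2+\Delta_n(\tht)\le Cn^{-t/2}D_n+T_n(t),
\end{equation}
where $T_n(t)\ge0$, $\E T_n(t)\le C(nt^2+\sqrt n)$, and $C$ does not depend on $t$. For fixed $t$, the first term on the right is $o_\P(n)$. Hence $\limsup_n\P(|\tht-\theta_0|>\eta)\le Ct^2/\eta^2$ for every $\eta>0$. Let $t\to0$.

\medskip\noindent\textbf{Step 4}: We prove necessity in (1). Let $S_n(\theta)=(\X-\mut\one)^\top\Sigma_\theta^{-1}(\X-\mut\one)$. By \eqref{compare}, $\log\det\Sigma_\theta$ varies by $O(n\log n)$ over $\Theta$. Therefore
\begin{equation}\label{Smin}
S_n(\tht)\le S_n(\theta)+Cn\log n\qquad(\theta\in\Theta).
\end{equation}
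If $\tht$ is consistent, \eqref{compare} gives
\[
S_n(\tht)\ge n^{-o_\P(1)}S_n(\theta_0)\ge n^{-o_\P(1)}\{D_n/2-O_\P(n)\},\qquad
S_n(\theta_t)\le O_\P(n^{1+Ct})+Cn^{-t/2}D_n .
\]
Given $\varepsilon>0$, fix $t$ with $Ct<\varepsilon$. These bounds and \eqref{Smin} force $\P(D_n>n^{1+\varepsilon})\to0$. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

We have
\[
n^2\Var\bar X_n=\int\frac{\sin^2(n\omega/2)}{\sin^2(\omega/2)}s_{\theta_0}\dd m .
\]
For $d_0\ge-1/2$ this is $O(n^{1+2d_0}\log n)$, so $D_n=O_\P(\log n)$. For $d_0<-1/2$, the Riemann--Lebesgue lemma shows that it tends to $\frac12\int s_{\theta_0}/\sin^2(\omega/2)\dd m\in(0,\infty)$. In that case $n^{1+2d_0}D_n\to C_0\chi_1^2$ in law, by \eqref{aden}.

Part (1) now follows from Theorem \ref{thm:iff}(2). Part (2) follows from Proposition \ref{prop} and \eqref{beta}, because $\thh-\theta_0=O_\P(n^{-1/2})$ is negligible at the stated rate.

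For (3), $D_n=O_\P(n)$. Take $t=4\delta_n$ in \eqref{basic}, so that $n^{-t/2}=(\log n)^{-2}$. This gives $\tht-\theta_0=O_\P(\delta_n)$ and $\Delta_n(\tht)=O_\P(n\delta_n^2)$. Lemma \ref{lem:lik}(3) with radius $\delta_n^{1/2}$ gives $\mu_n(\tht)-\mu_0=o_\P(n^{-1})$. Thus $n\{\bar X_n-\mu_n(\tht)\}$ has a nondegenerate normal limit. By \eqref{penalty} and \eqref{aden}, $n^{-2-2d(\tht)}=O_\P(\delta_n^2)$. Taking logarithms proves (3).

In (4), inconsistency follows from Theorem \ref{thm:iff}(1). Suppose that $d(\theta')\ge-1$ for some $\theta'\in\Theta$. Then $s_{\theta_0}\le Cs_{\theta'}$ and $q_n(\theta')\le Cn^3$, so $S_n(\theta')=O_\P(n)$. Fix $0<\eta<-1-d_0$, and let $w$ be the BLUE weights for fractional noise with $d=-1-\eta$. On the set $\{\theta:d(\theta)\le-1-\eta\}$, which contains $\theta_0$, we have $w^\top\Sigma_\theta w\le Cn^{-3-2\eta}$. On this set the Cauchy--Schwarz inequality gives
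\[
S_n(\theta)\ge cn^{1+2\eta}\{n(w^\top\X-\bar X_n)\}^2 .
\]
The variable in braces has a nondegenerate normal limit. By \eqref{Smin}, $\tht$ lies outside the set with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

We prove a more general statement, which also covers model \eqref{flat}. Throughout, $M\to\infty$, $n/M\to\infty$ and $\omega_n=2M/n$.

\begin{proposition}\label{prop:field}
Let $\psi_n$ be even and nondecreasing on $(0,\pi]$. Suppose that $\psi_n(\omega)\le\log|\omega/\omega_n|$, and that $\psi_n(\omega_nx)\to\log x$ for each $x>0$. Put $f_\tau=\exp(2\tau M\psi_n)$ for $0\le\tau\le1$.
\begin{enumerate}
\item[(1)] For each $\varepsilon>0$ there is a finite set $T\subset(0,1)$ such that, eventually, $\max_{\tau\in T}R_n(w,f_\tau)\ge e^{(\kappa-\varepsilon)M}$ for all $w\in\mathcal W_n$.
\item[(2)] There are nonnegative weights $w\in\mathcal W_n$ with $\sup_{0\le\tau\le1}R_n(w,f_\tau)\le e^{(\kappa+o(1))M}$.
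\end{enumerate}
\end{proposition}

Theorem \ref{thm:linear} is the case $\psi_n(\omega)=\log|2\sin(\omega/2)/\omega_n|$, with $d=-\tau M$.

The proof follows the external-field method for weighted polynomials (Saff and Totik, 1997). The right side of \eqref{Qint} below plays the role of the Mhaskar--Saff functional. No theorem of that theory is needed.

\begin{proof}
Put $V(w,\tau)=\omega_n^{-1}\int|W|^2f_\tau\dd m$ and $V_*(\tau)=\min_wV(w,\tau)$. Define
\begin{align*}
E(\tau)&=\sup_{a>0}\{\tau\log(2a)-a\}=\tau\log(2\tau/e),\\
Q(x)&=\max_{0\le\tau\le1}\{\tau\log x-E(\tau)\}=\begin{cases}x/2,&0<x\le2,\\1+\log(x/2),&x\ge2.\end{cases}
\end{align*}

\medskip\noindent\textbf{Step 1}: We find the variance of the BLUE. Use the notation of Lemma \ref{lem:lower}. By monotonicity, $\psi_n(\omega_a(t))\to\log(a/\sin t)$ for each $t$. These functions are bounded below by their values at $t=\pi/2$, which converge. Fatou's lemma gives $\liminf\langle\psi_n\rangle_a\ge\log(2a)$. A finite set of values of $a$ approximates the supremum defining $E$ to any given accuracy, uniformly on $[0,1]$. Lemma \ref{lem:lower} therefore yields
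\begin{equation}\label{bluelow}
V_*(\tau)\ge\exp\{2ME(\tau)-o(M)\}\quad\text{uniformly in }\tau\in[0,1].
\end{equation}

For fixed $\tau\in(0,1]$, apply Lemma \ref{lem:weights} with $\tau M$ in place of $M$, with $N=1$ and with any $\tau_1>1$. Since $u(y)\le\log(2/(e|y|))$, we obtain weights satisfying
\[
|W(\omega_nx)|\le e^{o(M)}(1+|x|)^{-2}\Bigl(\frac{2\tau\tau_1}{e|x|}\Bigr)^{\tau M}.
\]
Use $f_\tau(\omega_nx)\le|x|^{2\tau M}$, integrate, and let $\tau_1\downarrow1$. This gives
\begin{equation}\label{blueup}
V_*(\tau)\le\exp\{2ME(\tau)+o(M)\}.
\end{equation}

\medskip\noindent\textbf{Step 2}: We prove (1). For finite $T\subset(0,1)$, put
\[
f=\max_{\tau\in T}e^{-2ME(\tau)}f_\tau,\qquad Q_T(x)=\max_{\tau\in T}\{\tau\log x-E(\tau)\}.
\]
Take $a=2\sin\phi$. By \eqref{blueup}, Lemma \ref{lem:lower} and Fatou's lemma as above, uniformly in $w$,
\[
e^{o(M)}\max_{\tau\in T}R_n(w,f_\tau)\ge\frac1{\omega_n}\int|W|^2f\dd m
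\ge\exp\Bigl\{2M\Bigl(\frac2\pi\int_0^{\pi/2}Q_T\Bigl(\frac a{\sin t}\Bigr)\dd t-a\Bigr)-o(M)\Bigr\}.
\]
As $T$ increases to a dense set, $Q_T$ increases to $Q$. Splitting the integral at $t=\phi$ and using \eqref{kappa},
\begin{equation}\label{Qint}
\frac\kappa2=\frac2\pi\Bigl(\phi+\int_0^\phi\log\frac{\sin\phi}{\sin t}\dd t+\sin\phi\log\cot\frac\phi2\Bigr)-2\sin\phi
=\frac2\pi\int_0^{\pi/2}Q\Bigl(\frac a{\sin t}\Bigr)\dd t-a .
\end{equation}
Monotone convergence proves (1).

\medskip\noindent\textbf{Step 3}: We construct the extremal profile. With $u$ as in \eqref{udef}, put
\[
v(t)=2\sin(\max\{t,\phi\}),\qquad U(x)=\frac2\pi\int_0^{\pi/2}u\bigl(x/v(t)\bigr)\dd t .
\]
By \eqref{kappa} and $\int_0^{\pi/2}\log(2\sin t)\dd t=0$,
\begin{equation}\label{vint}
\frac2\pi\int_0^{\pi/2}\frac{\mathrm dt}{v(t)}=1,\qquad\frac2\pi\int_0^{\pi/2}\log v(t)\dd t=\frac\kappa2 .
\end{equation}
We claim that
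\begin{equation}\label{UQ}
U(x)+Q(x)\le\kappa/2\qquad(x>0).
\end{equation}
For $x\ge2$, equality follows from \eqref{vint}. For $0\le x\le2$, let
\[
G(x)=-xU'(x)=\frac2\pi\int_0^{\pi/2}\Bigl\{1-\sqrt{(1-x^2/v(t)^2)_+}\Bigr\}\dd t .
\]
Then $G(0)=0$ and $G(2)=1$. The integrand is nondecreasing and absolutely continuous in $x$, so Tonelli's theorem allows differentiation under the integral. On $(a,2)$, the substitution $y=v(t)$ gives
\[
G'(x)=\frac{2x}\pi\int_x^2\frac{\mathrm dy}{y\sqrt{(y^2-x^2)(4-y^2)}}=\frac12 .
\]
Hence $G(x)=x/2$ on $[a,2]$. Since $v\ge a$, the function $G$ is convex on $[0,a]$, so $G(x)\le x/2$ there. Thus $(U+Q)'=1/2-G(x)/x\ge0$ on $(0,2)$, which proves \eqref{UQ}.

\medskip\noindent\textbf{Step 4}: We prove (2). Apply Lemma \ref{lem:weights} with $\tau_i=v(i\pi/(2N))$, $1\le i\le N$. Since $v$ is nondecreasing and not constant, \eqref{vint} gives $N^{-1}\sum_i\tau_i^{-1}<1$. The derivative of $u(x/y)$ with respect to $\log y$ lies in $[0,1]$. Therefore $U_N\le U+N^{-1}\log(1/\sin\phi)$.

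Also $f_\tau(\omega_nx)\le\exp\{2M(E(\tau)+Q(|x|))\}$. By \eqref{UQ}, uniformly in $\tau$,
\[
V(w,\tau)\le\exp\{2ME(\tau)+\kappa M+CM/N+o(M)\}.
\]
Combine this with \eqref{bluelow}, and let $N\to\infty$ slowly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flat}}

Let $M=M_n$ solve $2M=\bar\xi\gamma L(2M/n)^{\gamma-1}$. By monotonicity there is a unique solution for large $n$, and $M\sim\frac12\bar\xi\gamma(\log n)^{\gamma-1}$. Hence $\kappa M/\log n\to\rho$. Put
\[
\psi_n(\omega)=\frac{L(\omega_n)^\gamma-L(\omega)^\gamma}{\gamma L(\omega_n)^{\gamma-1}} .
\]
Convexity of $y\mapsto y^\gamma$ gives $\psi_n(\omega)\le\log|\omega/\omega_n|$. Since $L(\omega_n)\to\infty$, we also have $\psi_n(\omega_nx)\to\log x$. The density $s_\theta$ is a constant multiple of $f_\tau$ with $\tau=\xi/\bar\xi$. Thus Proposition \ref{prop:field} applies. For a linear first stage, $D_n$ is distributed as $R_n(w_n,s_{\theta_0})\chi_1^2$.

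Suppose $\rho<1$, and use the weights of Proposition \ref{prop:field}(2). Then $D_n=O_\P(n^{\rho+\varepsilon})$ for all $\varepsilon>0$, at every $\theta_0$. Parts (2) and (3) of Proposition \ref{prop} give $\tht-\thh=O_\P(n^{\rho-1+\varepsilon})$ for all $\varepsilon>0$. This proves (1) and (2).

For (3), we may decrease $r$ and assume $r<1/2$. Choose $\eta>0$ with $1-r+\eta<\rho$. Since the set $T$ in Proposition \ref{prop:field}(1) is finite, there is an interior $\theta_0$ with $R_n(w_n,s_{\theta_0})\ge n^{1-r+\eta}$ along a subsequence. Along it, $n^{r-1}D_n\to\infty$ in probability.

On the event $\{|\tht-\theta_0|\le n^{-r}\}$ we have $\tht-\thh=O_\P(n^{-r})$. There, \eqref{expansion} and $|\beta_n|\ge2/\sigma_0$ give $n^{r-1}D_n=O_\P(1)$. So the probability of this event tends to zero along the subsequence. If $\gamma>2$, take $\varepsilon=\kappa/2$ in Proposition \ref{prop:field}(1). The resulting lower bound exceeds every power of $n$, so $\theta_0$ does not depend on $r$. \qed

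\section{Auxiliary Lemmas}

\subsection{Toeplitz Matrices and the Profile Likelihood}

For real even $h$, put $A_n^\theta(h)=\Sigma_\theta^{-1/2}\Sigma_n(hs_\theta)\Sigma_\theta^{-1/2}$. Write $A_n=A_n^{\theta_0}$ and $s=s_{\theta_0}$, and let $\|\cdot\|$ be the operator norm. For a vector $z$, put $z(\omega)=\sum_jz_je^{ij\omega}$.

\begin{lemma}\label{lem:toep}
Let Assumption \ref{as1} hold and let $n\ge2$.
\begin{enumerate}
\item[(1)] If $|h|\le L^r$ with $r\ge0$, then $\sup_\theta\|A_n^\theta(h)\|\le C_r(\log n)^{r\gamma}$. Consequently \eqref{compare} holds. For derivatives of order $1\le k\le3$, the quantities $\|\Sigma_\theta^{-1/2}(\partial^k\Sigma_\theta)\Sigma_\theta^{-1/2}\|$, $\|\Sigma_\theta^{1/2}(\partial^k\Sigma_\theta^{-1})\Sigma_\theta^{1/2}\|$ and $|\partial^k\log q_n|$ are at most $\Lambda_n$.
\item[(2)] If $h_ns\to hs$ in $L^1(m)$, the empirical eigenvalue distribution of $A_n(h_n)$ converges weakly to the law of $h$ under $m$.
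\item[(3)] There is a probability measure $\nu_n$ such that $\Tr\Psi(A_n(h))\le n\int\Psi(h)\dd\nu_n$ whenever $hs\in L^1(m)$ and $\Psi$ is convex on an interval containing the range of $h$. Uniformly in $n$, it satisfies $\nu_n(L>t)\le C\exp(-ct^{1/\gamma})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A unit vector $z$ satisfies $|z(\omega)|^2\le n$, so $\int_{|\omega|>1/n}|z(\omega)|^2\dd m\ge1/2$. Hence $z^\top\Sigma_\theta z\ge\exp(-C\log^\gamma n)$. On the other hand,
\[
\int_{L>t}|z(\omega)|^2L^rs_\theta\dd m\le C_rne^{-ct}.
\]
Take $t$ to be a large multiple of $\log^\gamma n$, and bound $|h|$ by $t^r$ on $\{L\le t\}$. This proves the first claim.

Apply it to $h=\partial^ks_\theta/s_\theta=O(L^{k\gamma})$. The bounds for $\Sigma_\theta^{-1}$ and $q_n$ follow by the product rule. Integrating $|\partial\log(z^\top\Sigma_\theta z)|\le K_n$ along a segment gives \eqref{compare}.

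(2) For fixed $h$, results of this kind go back to Serra Capizzano (1998). We use Szeg\H o's theorem for integrable symbols: for real $f\in L^1(m)$, the eigenvalue distribution of $\Sigma_n(f)$ tends to the law of $f$ (Zamarashkin and Tyrtyshnikov, 1997). The same limit holds for $\Sigma_n(f_n)$ if $f_n\to f$ in $L^1(m)$. Indeed, the trace norm of $\Sigma_n(f_n-f)$ is at most $n\int|f_n-f|\dd m$, and it bounds the total displacement of the ordered eigenvalues.

By Sylvester's law of inertia, the number of eigenvalues of $A_n(h_n)$ above $t$ equals the number of positive eigenvalues of $\Sigma_n((h_n-t)s)$. This is $n\{m(h>t)+o(1)\}$ whenever $m(h=t)=0$.

(3) Let $z_1,\dots,z_n$ be orthonormal for the inner product given by $\Sigma_{\theta_0}$. The measure $\nu_n=n^{-1}\sum_j|z_j(\omega)|^2s\dd m$ does not depend on this choice. For a suitable choice, the eigenvalues of $A_n(h)$ are $\int h|z_j(\omega)|^2s\dd m$. Jensen's inequality gives the trace bound.

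Next, let $y_j$ be orthonormal eigenvectors of $\Sigma_{\theta_0}$ with eigenvalues $\lambda_j$, and take $z_j=\lambda_j^{-1/2}y_j$. Note that $\sum_j|y_j(\omega)|^2=n$. If $\lambda_j<\eta$, Markov's inequality gives $\int_{s<2\eta}|y_j(\omega)|^2\dd m\ge1/2$. So there are at most $2n\,m(s<2\eta)$ such indices, and
\[
\nu_n(L>t)\le2m(s<2\eta)+\eta^{-1}\int_{L>t}s\dd m .
\]
The integral is at most $Ce^{-ct}$. Take $\eta=e^{-ct/2}$ and use $s\ge\exp(-CL^\gamma)$.
\end{proof}

\begin{lemma}\label{lem:lik}
Let Assumption \ref{as1} hold.
\begin{enumerate}
\item[(1)] With probability tending to one, $\bar\ell_n(\theta)-\bar\ell_n(\theta_0)\le\Lambda_n-cn|\theta-\theta_0|^2$ for all $\theta\in\Theta$.
\item[(2)] $n^{-1/2}\partial\bar\ell_n(\theta_0)\to\mathcal N(0,\F)$ in law. For each $\varepsilon>0$, $-n^{-1}\partial^2\bar\ell_n(\theta)\to\F$ in probability, uniformly on $|\theta-\theta_0|\le n^{-\varepsilon}$.
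\item[(3)] If $r_n\to0$, then
\[
\sup_{|\theta-\theta_0|\le r_n}q_n(\theta_0)^{1/2}\bigl\{|\mu_n(\theta)-\mu_0|+|\partial\mu_n(\theta)|\bigr\}=O_\P(\Lambda_ne^{K_nr_n}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the vector of the $n-1$ first differences of $\X$, and let $\ell^Y_n$ be its log-likelihood. The linear map $\X\mapsto(Y,\mu_n(\theta))$ has determinant $\pm1$. Under the parameter $\theta$, its two components are independent. Hence
\[
\bar\ell_n(\theta)=\ell_n^Y(\theta)+\tfrac12\log\{q_n(\theta)/2\pi\}.
\]
By the bounds on the derivatives of $\log q_n$, it suffices to prove (1) and (2) for $\ell_n^Y$. The spectral density $|1-e^{i\omega}|^2s_\theta$ of $Y$ satisfies Assumption \ref{as1} with the same $\F$. Let $A^Y$ be the corresponding version of $A_{n-1}$.

(1) We use a Hellinger bracketing argument, as in Wong and Shen (1995). If $\lambda_j$ are the eigenvalues of $A^Y(s_\theta/s-1)$, then
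\begin{equation}\label{aff}
\E e^{\{\ell_n^Y(\theta)-\ell_n^Y(\theta_0)\}/2}=\prod_j\Bigl(1-\frac{\lambda_j^2}{(2+\lambda_j)^2}\Bigr)^{1/4}.
\end{equation}
We claim that this is at most $\exp(-cn|\theta-\theta_0|^2)$ for large $n$ and all $\theta\in\Theta_\xi\times[\sigma_-,2\sigma_+]$.

Otherwise there are points $\theta_n\ne\theta_0$, along a subsequence, at which the logarithm of \eqref{aff} is $o(n|\theta_n-\theta_0|^2)$. Along a further subsequence, $\theta_n$ converges and $(s_{\theta_n}-s)/|\theta_n-\theta_0|$ converges in $L^1(m)$, by dominated convergence. The latter limit is nonzero by Assumption \ref{as1}(3). By Lemma \ref{lem:toep}(2), a positive proportion of the $|\lambda_j|$ exceed $c|\theta_n-\theta_0|$. This is a contradiction.

Take an $n^{-2}$-net of $\Theta$ with $O(n^{2p})$ points, and multiply the $\sigma$-coordinate of each point by $e^{1/(2n)}$. By \eqref{compare}, every $\theta\in\Theta$ is within $C/n$ of a resulting point $\theta'$ for which
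\[
e^{-2/n}\Sigma_{\theta'}\le\Sigma_\theta\le\Sigma_{\theta'}.
\]
The same inequalities hold for the covariance of $Y$, so $\ell_n^Y(\theta)\le\ell_n^Y(\theta')+1$. By the claim and Markov's inequality, each $\theta'$ satisfies
\[
\P\bigl(\ell_n^Y(\theta')-\ell_n^Y(\theta_0)>6p\log n-2cn|\theta'-\theta_0|^2\bigr)\le n^{-3p}.
\]
A union bound proves (1).

(2) The score at $\theta_0$ in a direction $z\in\R^p$ is $\frac12(Z^\top AZ-\Tr A)$, where $Z$ is standard normal and $A=A^Y(z^\top g)$. Lemma \ref{lem:toep}(3) gives $\Tr A^4=O(n)$. Together with Lemma \ref{lem:toep}(2), this yields $(2n)^{-1}\Tr A^2\to z^\top\F z$. Lyapunov's theorem gives the limit law.

The Hessian at $\theta_0$ has mean $-n\F+o(n)$ by the information identity. By Lemma \ref{lem:toep}(1), its entries have variance at most $n\Lambda_n$. On the ball $|\theta-\theta_0|\le n^{-\varepsilon}$, the third derivatives are at most $\Lambda_n(n+|Z|^2)$. This proves the uniform convergence.

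(3) By Lemma \ref{lem:toep}(1), $\mu_n(\theta)-\mu_0$ and its derivatives of order at most two have the form
\[
q_n(\theta)^{-1/2}z^\top\Sigma_\theta^{-1/2}(\X-\mu_0\one),
\]
with $z$ nonrandom and $|z|\le\Lambda_n$. By \eqref{compare}, on the ball they are centered normal variables with standard deviation at most $q_n(\theta_0)^{-1/2}\Lambda_ne^{K_nr_n}$. As in TYZ, we finish with Sobolev's inequality: for $k>p$, the supremum of $|F|^k$ over a ball of radius $r$ is at most $C$ times the average of $|F|^k+r^k|\partial F|^k$ over the ball. Apply it to $\mu_n-\mu_0$ and $\partial\mu_n$, and take expectations.
\end{proof}

\subsection{Two Bounds for Weighted Averages}

Recall that $\omega_n=2M/n$.

\begin{lemma}\label{lem:lower}
Let $0<M\le n$ and $a>0$. Put
\[
\omega_a(t)=2\arctan\frac{aM}{n\sin t},\qquad\langle F\rangle_a=\frac2\pi\int_0^{\pi/2}F(\omega_a(t))\dd t .
\]
Let $f\ge0$ be even and bounded, and bounded away from zero on the range of $\omega_a$. Then every $w\in\mathcal W_n$ satisfies
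\[
\frac1{\omega_n}\int|W|^2f\dd m\ge\frac a{4(1+a^2)}\exp\{\langle\log f\rangle_a-2Ma\}.
\]
\end{lemma}

\begin{proof}
The function $|W|^2$ is a polynomial in $\sin^2(\omega/2)$ of degree at most $n-1$, with constant term one. Put $z=\cot^2(\omega/2)$. Then $|W|^2=P(z)/(1+z)^{n-1}$, where $P$ is monic of degree $n-1$. At $\omega=\omega_a(t)$ we have $z=\delta^{-2}\sin^2t$, where $\delta=aM/n$.

The classical formula for the potential of the arcsine law gives, for every complex $\zeta$,
\[
\langle\log|z-\zeta|\rangle_a\ge-\log(4\delta^2),\qquad\langle\log(1+z)\rangle_a=-\log(4\delta^2)+2\operatorname{arsinh}\delta .
\]
Summing over the zeros of $P$ yields $\langle\log|W|^2\rangle_a\ge-2n\delta=-2Ma$. Moreover,
\[
|\omega_a'(t)|=\frac{2\delta\cos t}{\sin^2t+\delta^2}\ge\frac{a\omega_n\cos t}{1+a^2}.
\]
Changing variables, we obtain
\[
\frac1{\omega_n}\int|W|^2f\dd m\ge\frac a{2(1+a^2)}\cdot\frac2\pi\int_0^{\pi/2}(|W|^2f)(\omega_a(t))\cos t\dd t .
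\]
Apply Jensen's inequality, using $\frac2\pi\int_0^{\pi/2}\log\cos t\dd t=-\log2$.
\end{proof}

Define the even function
\begin{equation}\label{udef}
u(x)=\begin{cases}\sqrt{1-x^2}-1-\log\dfrac{1+\sqrt{1-x^2}}2,&|x|\le1,\\[6pt]\log\dfrac2{e|x|},&|x|\ge1.\end{cases}
\end{equation}
Then $u(0)=0$ and $-xu'(x)=1-\sqrt{(1-x^2)_+}\in[0,1]$. In particular, $u$ decreases in $|x|$, and $u(x)\le\log(2/(e|x|))$ for all $x$.

\begin{lemma}\label{lem:weights}
Fix $\tau_1,\dots,\tau_N>0$ with $N^{-1}\sum_i\tau_i^{-1}<1$, and put $U_N(x)=N^{-1}\sum_iu(x/\tau_i)$. As $M\to\infty$ and $n/M\to\infty$, there are nonnegative weights $w\in\mathcal W_n$ such that, uniformly for $|\omega_nx|\le\pi$,
\[
|W(\omega_nx)|\le e^{o(M)}(1+|x|)^{-2}e^{MU_N(x)}.
\]
\end{lemma}

\begin{proof}
Let $J_k$ be the Bessel function of integer order $k\ge1$. The function $\Omega_k(z)=k!(2/z)^kJ_k(z)$ is the Fourier transform of the probability density proportional to $(1-y^2)^{k-1/2}$ on $[-1,1]$. We have $|J_k|\le1$ on $\R$, and Kapteyn's inequality (Watson, 1944, \S8.7) states that
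\[
|J_k(kx)|\le\Bigl(\frac{xe^{\sqrt{1-x^2}}}{1+\sqrt{1-x^2}}\Bigr)^k\qquad(0\le x\le1).
\]
Since $k!\le e\sqrt k\,(k/e)^k$, it follows that $|\Omega_k(kx)|\le e\sqrt k\,e^{ku(x)}$ for all real $x$.

Take $k=\lceil(M+2)/N\rceil$ and $F(x)=\prod_i\Omega_k(kx/\tau_i)$. Since $U_N\le0$ and $e^{U_N(x)}\le C/(1+|x|)$,
\begin{equation}\label{Fbound}
|F(x)|\le e^{o(M)}(1+|x|)^{-2}e^{MU_N(x)} .
\end{equation}
The function $\omega\mapsto F(\omega/\omega_n)$ is the Fourier transform of a continuous probability density $\varphi$. For large $M$ we have $k\sum_i\tau_i^{-1}<M$, so the support of $\varphi$ lies in $(-n/2,n/2)$ and contains at most $n$ integers. By Poisson summation,
\[
\sum_{j\in\mathbb Z}\varphi(j)e^{ij\omega}=\sum_{l\in\mathbb Z}F\Bigl(\frac{\omega+2\pi l}{\omega_n}\Bigr).
\]
At $\omega=0$ this equals $1+o(1)$, by \eqref{Fbound} and $U_N(2\pi/\omega_n)\to-\infty$.

For $|\omega|\le\pi$ and $l\ne0$, we have $|\omega+2\pi l|\ge\pi|l|\ge|\omega|$. As $U_N$ decreases in $|x|$, the sum at $\omega=\omega_nx$ obeys the bound \eqref{Fbound} up to a constant factor. Normalize the numbers $\varphi(j)$ to sum to one, and shift them to $\{1,\dots,n\}$.
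\end{proof}

\end{document}
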